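# Accumulating Low-Rank Updates without Reinitialization and its Connection to Singular Value Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

FedLoRU trains a low-rank product $AB$ across clients and periodically adds it to the global model. Its convergence proof reinitializes the factors after each addition, but its pseudocode and its *momentum initialization* option keep them. We ask what the algorithm learns when the factors are kept. For smooth strongly convex losses, the factor gradients vanish, yet the model can stop far from the minimizer. Whether it can stop at a point is governed by the spectral norm of the gradient. For the squared loss we compute the threshold exactly, in terms of the factor scale, the step size and the accumulation cycle. With a large initial factor $A$, the algorithm thresholds singular values. From almost every initialization the residual falls to the threshold or below, while components below the threshold stay frozen after the first cycle. The accumulated update therefore has nearly the smallest rank that such a residual permits. Consequently, even rank-one updates denoise a matrix of unknown rank at the minimax rate, with no penalty and no early stopping. With reinitialization, the same algorithm fits all of the noise.

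## 1 Introduction

Federated learning (FL; McMahan et al., 2017) trains one model on data held by many clients, and communication is often its main cost. Park and Klabjan (2024) reduce this cost with FedLoRU. Clients train and exchange only two thin factors $A$ and $B$. Every $\tau$ rounds, the product $AB$ is added to the frozen weight $W$, so the total update can reach a high rank.

There are two ways to continue after an accumulation. *Random initialization* redraws $A$ and sets $B=0$. *Momentum initialization* leaves both factors as they are. Park and Klabjan use both in their experiments (their Appendix D.2), and their Algorithm 1 contains no reinitialization. Their convergence proof covers only the first option, because it needs the accumulation to leave $W+AB$ unchanged. Under momentum initialization, the latest update is counted twice and the loss jumps.

One might expect this choice to affect only the speed of training. We show that it changes the learned model, even when the loss has a unique minimizer. A point with $B=0$, $A^\top\nabla f(W)=0$ and $\nabla f(W)\neq0$ is a strict saddle of the factorized loss. Gradient steps amplify perturbations of this saddle, while the double counting makes the next cycle undo them. The spectral norm of $\nabla f(W)$ decides which effect is stronger.

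Our contributions are the following.

1. We prove convergence of the factor gradients under momentum initialization for smooth strongly convex losses, without assuming bounded factors.
2. We show that the model stalls when the spectral norm of the gradient is small, and that it generically cannot converge to a point where this norm is large. For the squared loss we find the exact threshold.
3. We prove that, for the squared loss and a large initial factor, FedLoRU approximately minimizes the rank of the update subject to a spectral-norm bound on the residual.
4. We deduce minimax-rate denoising in the limit of infinite training, with an adapter rank that may be far below the rank of the signal.

## 2 Related Work

**Accumulated low-rank updates.** ReLoRA (Lialin et al., 2023) and COLA (Xia et al., 2024) extend LoRA (Hu et al., 2022) by merging and restarting the adapter. Other methods retain it. PeriodicLoRA (Meng et al., 2024) merges a fraction of the product and shrinks the factors. LoRA-the-Explorer (Huh et al., 2024) can keep the factors, but then adds a correction term. Yan et al. (2026) report that restarting slows federated training. To our knowledge, the limit of uncorrected accumulation has not been analyzed.

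**Convergence of low-rank adaptation.** For smooth losses without accumulation, Mu and Klabjan (2026) bound the squared factor gradients by $O(1/\log T)$, and Wang, Liu and Lui (2026) improve this to $O(T^{-1/2})$. Park and Klabjan (2024) obtain $O(T^{-1/2})$ for stochastic FedLoRU with bounded, reinitialized factors. Random projections give bounds on the full gradient (Malinovsky et al., 2024; Malekmohammadi et al., 2026). We assume strong convexity and determine how large the full gradient can remain after the factor gradients vanish.

**Implicit regularization in matrix factorization.** From a small initialization, gradient descent learns large singular values first, so early stopping yields a low-rank approximation (Gidel et al., 2019; Jiang et al., 2023; Wang and Chou, 2026). From a large initialization, Stéphanovitch and Stromme (2026) show that deterministic gradient descent fails in noiseless matrix sensing, while injected label noise gives recovery. These results need factors at least as wide as the recovered rank. The mechanism studied here is deterministic, acts at large initialization, persists for all time, and works with rank-one factors.

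## 3 Analyzing Momentum Initialization in FedLoRU

**Notation and problem setup.** We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The server minimizes $f=\sum_{k=1}^Kp^{(k)}f^{(k)}$ over $\mathbb R^{m\times n}$, with minimum value $f^\star$. The factors are $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{r\times n}$.

We consider full participation, exact gradients and one local step per round. Averaging the factors is then a gradient step for $f$, however heterogeneous the clients are. Identical clients with $E$ local steps give the same recursion with $\tau$ replaced by $E\tau$. FedLoRU's scaling factor $\alpha$ is absorbed by replacing $(A,B,\eta)$ with $(\sqrt\alpha A,\sqrt\alpha B,\alpha\eta)$.

Cycle $j\ge0$ starts from $(A_{j,0},B_{j,0})=(A_j,B_j)$. With $G_{j,t}=\nabla f(W_j+A_{j,t}B_{j,t})$, it performs

$$
\begin{aligned}
&A_{j,t+1}=A_{j,t}-\eta G_{j,t}B_{j,t}^\top,\qquad B_{j,t+1}=B_{j,t}-\eta A_{j,t}^\top G_{j,t}\qquad(0\le t<\tau),\\
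&(A_{j+1},B_{j+1})=(A_{j,\tau},B_{j,\tau}),\qquad W_{j+1}=W_j+A_{j+1}B_{j+1}.
\end{aligned}\tag{1}
$$

We put $h=\eta\tau$ and $Q=A^\top A$. The squared norm of the factor gradients is $d_{j,t}=\|G_{j,t}B_{j,t}^\top\|^2+\|A_{j,t}^\top G_{j,t}\|^2$. A *rest point* is a state $(W,A,0)$ with $A^\top\nabla f(W)=0$. Every rest point is fixed by (1).

**Assumption 3.1.** The loss is $C^2$ with $\mu I\preceq\nabla^2f\preceq LI$, where $\mu>0$ and $\kappa=L/\mu$. With $q=\sigma_{\min}(A_0)^2>0$, we have $Q_0\preceq2qI$ and $\|B_0\|^2\le q/4$. For some positive $\Delta\ge f(W_0)-f^\star+(\mu q+1/h)\|B_0\|^2$, the step size satisfies

$$
\eta\le\frac{q}{16LD^2},\qquad\text{where }\beta^2=\frac{4\Delta}{\mu q}\text{ and }D=3q+\beta^2 .
$$

The conditions on the factors hold with high probability for Gaussian $A_0$ with $r\ll m$ and $B_0=0$. Below, "almost every" refers to Lebesgue measure on the triples $(W_0,A_0,B_0)$ satisfying Assumption 3.1, with $f,\eta,\tau$ fixed. Such statements apply after an arbitrarily small random perturbation of the initial state, including $B_0$.

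### 3.1 Convergence Analysis

Since $A_jB_j=W_j-W_{j-1}$, cycle $j\geq1$ begins at the extrapolated point $2W_j-W_{j-1}$. The momentum coefficient is thus one, and the loss need not decrease. The iteration is nevertheless stable.

**Theorem 3.2 (Convergence of the factor gradients).** *Under Assumption 3.1, for all $j$ and $t$,*

$$
f(W_j)-f^\star\le\Delta,\quad\|B_{j,t}\|\le\beta,\quad\tfrac q2I\preceq Q_{j,t}\preceq\big(\tfrac{9q}4+\|B_{j,t}\|^2\big)I,\quad\|Q_{j,t}-Q_0\|_2\le2\beta^2 .
$$

*Moreover, $\sum_j\|B_j\|^2\le\beta^2$, $\ \sum_j\sum_{t<\tau}d_{j,t}\le4LD\beta^2/\eta$, and $Q_j$ converges to a limit $Q_\infty$.*

The proof is in Appendix A. In particular, the average of $d_{j,t}$ over $T$ rounds, which is the stationarity measure of Park and Klabjan, is $O(1/T)$.

### 3.2 Stalling at Non-Stationary Points

Suppose first that each cycle restarts from $B=0$, with $A$ equal to $\sqrt q$ times a uniformly random orthonormal frame. By (4) below, the cycle lowers the loss by at least $\frac\eta2\|A^\top\nabla f(W_j)\|^2$. The random-subspace argument (cf. Malinovsky et al., 2024) then gives $\mathbb E[f(W_j)-f^\star]\le(1-\eta\mu qr/m)^j\Delta$. Momentum initialization behaves differently.

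**Theorem 3.3 (Stalling).** *Let Assumption 3.1 hold, and let $\mu qh\ge120+4\log\kappa$.*

*(a) If $B_0=0$ and $\|\nabla f(W_0)\|_2\le\frac1{80\kappa}\sqrt{\frac{\mu q}{rh}}$, then $W_j$ converges geometrically and*

$$
\sup_j\|W_j-W_0\|\le\frac{40\,\|A_0^\top\nabla f(W_0)\|}{\mu\sqrt q}.
$$

*(b) For almost every initialization, if $(W_j,A_j,B_j)$ converges, then its limit satisfies*

$$
\|\nabla f(W_\infty)\|_2\le4\sqrt{Lq\log(3Lqh)/h}.
$$

If $A_0$ is randomly oriented and $\widehat W$ is the minimizer of $f$, part (a) gives

$$
\mathbb E\sup_j\|W_j-W_0\|^2\le3200\,\kappa^2\,\frac rm\,\|\widehat W-W_0\|^2 .
$$

For a wide layer, infinitely many accumulations therefore cover a vanishing fraction of the distance to the minimizer. The gradient condition involves only the spectral norm, so the remaining loss can be large when the gradient has a high stable rank. Part (b) shows that $\sqrt{q/h}$ is the correct scale, up to a logarithm and factors depending on $\mu$, $L$ and $r$.

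## 4 Implicit Regularization of Momentum Initialization

In this section, client $k$ has the loss $\frac12\|W-Y^{(k)}\|^2$, as in matrix denoising or linear regression with whitened inputs. Up to a constant, $f(W)=\frac12\|W-Y\|^2$ with $Y=\sum_kp^{(k)}Y^{(k)}$, and $\mu=L=1$.

### 4.1 Exact Spectral Threshold

For $0<\bar q<1/(2\eta)$, let $\nu_*$ be the unique root in $(0,1/\eta-\bar q)$ of

$$
\frac1{(1+\eta\nu)^\tau-1}+\frac1{(1-\eta\bar q-\eta\nu)^{-\tau}-1}=\frac{2\nu}{\bar q},\tag{2}
$$

and put $\lambda_*(\bar q)=\sqrt{\nu_*(\nu_*+\bar q)}$. For example, $\lambda_*(\bar q)=\sqrt{\bar q/\eta}$ when $\tau=1$. For a matrix $Q$, let $\lambda_*(Q)$ be the minimum of $\lambda_*$ over its eigenvalues.

**Theorem 4.1 (Exact threshold).**

*(a) Under Assumption 3.1, the singular values of $W_j-Y$ converge. For almost every initialization, $\lim_j\|W_j-Y\|_2\le\lambda_*(Q_\infty)$.*

*(b) Every rest point $(W,A,0)$ with $0\prec Q\prec I/(2\eta)$ and $\|W-Y\|_2<\lambda_*(Q)$ is stable. All trajectories starting close enough to it stay close and converge geometrically to a rest point.*

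Some genericity is necessary in (a). If $m=n$, $W_0-Y=sI$ and $B_0=0$, the updates never leave the column space of $A_0$, however large $s$ is.

### 4.2 Implicit Rank Minimization

Theorem 4.1 shows that large singular values of the residual are reduced. It leaves open whether the small ones are fitted along the way. We now show that they are not when $q$ is large. Define $\lambda\in(0,q)$ by

$$
\eta\tau=\frac{2q}{\lambda^2}\log\frac q\lambda .\tag{3}
$$

The right side decreases from $\infty$ to $0$ on this interval, so $\lambda$ is unique.

**Theorem 4.2 (Singular value thresholding).** *There is an absolute constant $C_0$ with the following property. Let Assumption 3.1 hold, put $S=\sqrt{2\Delta}$, and let $0<\delta\le\frac12$. Suppose that $\lambda\le S$ and*

$$
\varepsilon:=\frac{C_0}{\delta}\Big(\frac S\lambda\Big)^9\Big(\frac\lambda q\Big)^\delta\le1 .
$$

*Let $\ell$ be the number of singular values of $Y-W_0$ above $(1-\delta)\lambda$.*

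*(a) There is an orthogonal projection $P$ of rank at least $n-\ell$ such that*

$$
\|(W_j-W_1)P\|\le\varepsilon\lambda\qquad\text{for all }j\ge1 .
$$

*Its range contains every right singular vector of $Y-W_1$ with singular value at most $(1-\delta)\lambda$. In particular, $W_j-W_0$ is always within $\varepsilon\lambda$ of a matrix of rank at most $\ell+r$.*

*(b) For almost every initialization, $\lim_j\|W_j-Y\|_2\le\lambda$.*

Part (a) holds for every admissible initialization, including $B_0=0$. By the Eckart–Young theorem,

$$
\ell=\min\{\operatorname{rank}(W-W_0):\ \|W-Y\|_2\le(1-\delta)\lambda\}.
$$

FedLoRU thus solves this rank minimization problem up to an additive $r$ in the rank, a factor $1/(1-\delta)$ in the constraint, and a perturbation of size $\varepsilon\lambda$. For fixed data and $\lambda$, both $\delta$ and $\varepsilon$ can be made arbitrarily small by increasing $q$. The algorithm computes no singular value decomposition, and $\ell$ is not among its inputs.

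### 4.3 Denoising without Early Stopping

Let the clients have equal weights and observe $Y^{(k)}=W^\natural+\Xi^{(k)}$, where $\operatorname{rank}(W^\natural-W_0)\le r_0$ and all noise entries are independent $N(0,\sigma^2)$. Put $\xi=2\sigma(\sqrt m+\sqrt n)/\sqrt K$.

**Corollary 4.3.** *Draw $(A_0,B_0)$ from any density, independently of the noise. Outside an event of probability at most $e^{-(m+n)/2}$, whenever the hypotheses of Theorem 4.2 hold with $\delta=\frac12$ and $2\xi\le\lambda\le3\xi$,*

$$
\limsup_{j\to\infty}\|W_j-W^\natural\|^2\le C\,\frac{\sigma^2(r_0+r)(m+n)}K,
$$

*where $C$ is an absolute constant.*

The hypotheses can always be met. Take $B_0$ small, $S\ge\|W^\natural-W_0\|+(\sqrt n+3)\xi$, $q\ge4C_0^2\lambda(S/\lambda)^{18}$ and $\eta\le1/(256q)$, and choose $\tau$ by (3). This requires the noise level and a bound on the norm of the signal, but not its rank.

For $r\le r_0$, the bound has the minimax order (Candès and Plan, 2011). With random reinitialization, $W_j\to Y$, whose expected squared error is $\sigma^2mn/K$. Without accumulation, the update has rank at most $r$, and its squared error is at least $\sum_{i>r}\sigma_i(W^\natural-W_0)^2$.

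## 5 Conclusion

Keeping the factors after an accumulation acts as a regularizer. It stabilizes saddles at which the gradient has a small spectral norm, so the accumulation cycle and the initialization scale set a threshold on what is learned. For the squared loss and a large initial factor, this threshold selects the rank of the update and prevents overfitting for all time. The same mechanism causes underfitting when the signal is spread over many weak directions, and the factor gradients do not reveal this failure. Appendix B.6 states what our results leave open.

## Appendix A. Convergence Analysis

We prove Theorem 3.2. The argument combines an energy estimate across cycles with the familiar near-conservation of $A^\top A-BB^\top$ (Du et al., 2018). Throughout the appendices, a prime denotes the value after one gradient step.

Put $\gamma=\mu q/2$, $F_{j,t}=f(W_j+A_{j,t}B_{j,t})$ and $V_j=A_jB_j$. Note that $\eta LD\le1/48$ and $\Delta=\gamma\beta^2/2\le LD\beta^2/12$. Let $\Theta=(Q-BB^\top)-(Q_0-B_0B_0^\top)$. We show by induction over the steps that $\|B\|\le\beta$ and $\|\Theta\|_2\le q/4$, and that every step satisfies

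$$
F_{j,t+1}\le F_{j,t}-\tfrac\eta2d_{j,t},\tag{4}
$$

$$
\|B_{j,t+1}\|^2\le(1-\eta\gamma)\|B_{j,t}\|^2+2\eta\big(f(W_j)-F_{j,t+1}\big).\tag{5}
$$

The two bounds hold initially. Suppose they hold up to the iterate $(J,t)$, and that (4) and (5) hold for all earlier steps. Up to this iterate we then have $\frac q2I\preceq Q\preceq(\frac{9q}4+\|B\|^2)I\preceq DI$.

(i) *Completed cycles.* Let $p=(1-\eta\gamma)^\tau$. For $j<J$, (4) gives $F_{j,t+1}\ge f(W_{j+1})$. Iterating (5) yields

$$
\|B_{j+1}\|^2\le p\|B_j\|^2+\frac{2(1-p)}\gamma\big(f(W_j)-f(W_{j+1})\big).
$$

Summing over $j<J$ and using $p/(1-p)\le1/(\gamma h)$, we obtain

$$
f(W_J)-f^\star+\frac\gamma2\sum_{j=0}^J\|B_j\|^2\le f(W_0)-f^\star+\Big(\frac\gamma2+\frac1{2h}\Big)\|B_0\|^2\le\Delta .\tag{6}
$$

(ii) *Descent.* Smoothness gives $\|\nabla f\|^2\le2L(f-f^\star)$. Hence $F_{J,0}-f^\star\le2\Delta+L\|V_J\|^2\le2LD\beta^2$. Since $F_{J,t}\le F_{J,0}$, the current gradient satisfies

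$$
\|G\|\le2LD.\tag{7}
$$

Write $\nabla_A=GB^\top$, $\nabla_B=A^\top G$ and $d=d_{J,t}$. The product changes by $U=-\eta(\nabla_AB+A\nabla_B)+\eta^2\nabla_A\nabla_B$. We have

$$
\langle G,U\rangle\le-\eta d+\eta^2LDd,\qquad\|U\|\le\eta\sqrt{Dd}\,(\sqrt2+\eta\|G\|)\le2\eta\sqrt{Dd}.
$$

Therefore $F'\le F-\eta d(1-3\eta LD)$, which gives (4).

(iii) *The factor $B$.* We have $\|B'\|^2=\|B\|^2-2\eta\langle G,AB\rangle+\eta^2\|\nabla_B\|^2$. Strong convexity gives $-\langle G,AB\rangle\le f(W_J)-F-\frac\gamma2\|B\|^2$, and (4) gives $\eta^2\|\nabla_B\|^2\le2\eta(F-F')$. This proves (5). By (6), $\|B'\|^2\le(1-\eta\gamma)\beta^2+2\eta\Delta=\beta^2$.

(iv) *The matrix $\Theta$.* For $j\ge1$ we have $W_j-V_j=W_{j-1}$, so smoothness gives

$$
F_{j,0}-f(W_j)\le f(W_j)-f(W_{j-1})+L\|V_j\|^2 .
$$

Summing (4) over all steps up to and including the current one, and using (6),

$$
\frac\eta2\sum d\le F_{0,0}-f^\star+\sum_{j=1}^J\big(F_{j,0}-f(W_j)\big)\le3\Delta+L\sum_{j=0}^J\|V_j\|^2\le2LD\beta^2 .
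$$

Each step changes $\Theta$ by exactly $\eta^2(\nabla_A^\top\nabla_A-\nabla_B\nabla_B^\top)$. Thus $\|\Theta'\|_2\le4\eta LD\beta^2\le q\beta^2/(4D)\le\min\{q/4,\beta^2\}$.

This closes the induction and proves the stated bounds. The increments of $\Theta$ are summable and $B_j\to0$, so $Q_j$ converges. ∎

## Appendix B. Proof of the Main Theorems

### B.1 Useful Lemmas

**Lemma B.1.** *Let $0<\eta\gamma\le\frac12$ and $\theta,M\ge0$. Suppose that nonnegative sequences satisfy, for $t<\tau$,*

$$
b_{t+1}\le(1-\eta\gamma)b_t+\eta z_t,\qquad z_{t+1}\le z_t+\eta\theta b_t,\tag{8}
$$

$$
y_{t+1}\le(1-\eta\gamma)y_t+\eta M(b_t+z_t/\gamma).\tag{9}
$$

*Put $w=e^{\theta h/\gamma}(z_0+\theta b_0/\gamma)$. Then*

$$
b_t\le(1-\eta\gamma)^tb_0+w/\gamma,\qquad y_\tau\le e^{-\gamma h}(y_0+2Mhb_0)+2Mw/\gamma^2 .
$$

*The bound on $b_t$ uses only (8) at the steps before $t$.*

*Proof.* By (8), $z_t+\theta b_t/\gamma$ grows by a factor of at most $1+\eta\theta/\gamma$ per step. So $z_t\le w$, and the bound on $b_t$ follows. Insert both bounds into (9), sum, and use $(1-\eta\gamma)^{\tau-1}\le2e^{-\gamma h}$. ∎

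**Lemma B.2 (Davis and Kahan, 1970).** *Let $P,\tilde P$ be spectral projections of symmetric matrices $N,\tilde N$. Suppose the eigenvalues of $\tilde N$ on the range of $I-\tilde P$ exceed those of $N$ on the range of $P$ by at least $g>0$. Then $\|(I-\tilde P)P\|\le\|(\tilde N-N)P\|/g$.*

*Proof.* Eigenvectors $v,\tilde v$ with eigenvalues $s,\tilde s$ satisfy $(\tilde s-s)\langle\tilde v,v\rangle=\langle\tilde v,(\tilde N-N)v\rangle$. Square and sum over orthonormal eigenbases of the two ranges. ∎

Our use of the next two lemmas follows Lee et al. (2016) and Panageas and Piliouras (2017).

**Lemma B.3 (Shub, 1987, Theorem III.7).** *Let $x$ be a fixed point of a $C^1$ map of a Euclidean space, with invertible derivative at $x$. Let $E^{cs}$ be the sum of the generalized eigenspaces of this derivative with eigenvalues of modulus at most one. There are an open neighborhood $\mathcal U$ of $x$ and a $C^1$ embedded disc, tangent to $E^{cs}$ at $x$, that contains every point whose forward orbit stays in $\mathcal U$.*

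**Lemma B.4.** *For any null set of states, almost every trajectory $(W_j,A_j,B_j)_{j\geq0}$ avoids that set.*

*Proof.* By Theorem 3.2 and (7), the Hessian of $(A,B)\mapsto f(W+AB)$ has operator norm at most $L(\|A\|_2^2+\|B\|^2)+\|G\|\le4LD<1/\eta$ along the trajectory. Each gradient step is therefore a local diffeomorphism there, and so is each accumulation. A local diffeomorphism on an open set pulls null sets back to null sets. Take the union over $j$. ∎

### B.2 Proof of Theorem 3.3

Put $\gamma=\mu q/2$ and $x=\gamma h\ge60+2\log\kappa$.

**Part (a).** Define

$$
\Gamma=\sqrt{\gamma/h},\qquad u_j=\|A_j^\top\nabla f(W_j)\|+\|B_j\|/h,\qquad\varrho=11\sqrt{3q}\,u_0/\gamma .
$$

Since $u_0\le\sqrt{2qr}\,\|\nabla f(W_0)\|_2$, the hypothesis gives $\|\nabla f(W_0)\|_2+L\varrho\le\Gamma$. So $\|\nabla f\|_2\le\Gamma$ on the ball of radius $\varrho$ about $W_0$. We prove by induction that

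$$
u_j\le2^{-j}u_0,\qquad\|B_{j+1}\|\le3u_j/\gamma,\qquad\|B_{j,t}\|\le5u_0/\gamma .\tag{10}
$$

We have $\varrho\le\Gamma/L\le q/2$. The last bound in (10) therefore implies $\|B\|^2\le q/12$, and hence $\|A\|_2^2\le3q$ and $L\|A\|_2\|B\|\le\Gamma$. As long as (10) holds, $W_j$ and $W_j+A_{j,t}B_{j,t}$ lie in the ball.

In cycle $j$, let $b_t=\|B_{j,t}\|$, $z_t=\|A_{j,t}^\top\nabla f(W_j)\|$ and $y_t=\|A_{j,t}^\top G_{j,t}\|$. For fixed $A=A_{j,t}$, the map $\phi(B)=B-\eta A^\top\nabla f(W_j+AB)$ is $(1-\eta\gamma)$-Lipschitz, and $\|\phi(0)\|=\eta z_t$. This gives the first inequality of (8). The second holds with $\theta=\Gamma^2$, because $(A'-A)^\top=-\eta BG^\top$.

In Lemma B.1 we then have $w=eu_j$. Thus $b_{t+1}\le b_0+3u_j/\gamma\le5u_0/\gamma$, and the next iterate also lies in the ball. Next,

$$
\eta\|A^\top\nabla f(W_j+AB')\|=\|\phi(B')-\phi(B)\|\le(1-\eta\gamma)\eta y_t .
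$$

Replacing $A$ by $A'$ changes $A^\top\nabla f(W_j+AB')$ by at most $\eta\Gamma^2b_t+\eta\Gamma L\|A\|_2b_tb_{t+1}\le2\eta\Gamma^2b_t$. So (9) holds with $M=2\Gamma^2$.

Since $y_0\le z_0+3Lqb_0\le6\kappa xu_j$, Lemma B.1 gives

$$
u_{j+1}=y_\tau+\frac{b_\tau}h\le\Big(11\kappa xe^{-x}+\frac{5e}x\Big)u_j\le\frac{u_j}2,\qquad b_\tau\le\frac{(xe^{-x}+e)u_j}\gamma\le\frac{3u_j}\gamma .
$$

This proves (10). The increments of $W_j$ decay geometrically, and $\varrho\le40u_0/(\mu\sqrt q)$.

**Part (b).** By Theorem 3.2, a limit is a rest point $(W,A,0)$ with $\frac q2I\preceq Q\preceq3qI$. Suppose $G=\nabla f(W)$ violates the bound. We show that the derivative of the cycle map there has spectral radius greater than one.

Let $H=\nabla^2f(W)$. For a perturbation $(\dot W,\dot A,b)$, put $z=\dot A^\top G+A^\top H[\dot W]$. The map to $(b,z)$ is onto. On $\mathbb R^{r\times n}$ define $\mathcal Qb=A^\top H[Ab]$ and $\mathcal Sb=bG^\top G$. Then $\gamma I\preceq\mathcal Q\preceq\bar\gamma I$, where $\bar\gamma=3Lq$. A linearized step and a linearized accumulation act, respectively, by

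$$
(b,z)\mapsto\big(b-\eta(\mathcal Qb+z),\ z-\eta\mathcal Sb\big),\qquad(b,z)\mapsto(b,\ z+\mathcal Qb).\tag{11}
$$

Let $p=e^{-\gamma h}$. It suffices to show that the resulting cycle map $T$ has spectral radius at least $1+p$. By continuity of the spectral radius, we may add a small positive multiple of $I$ to $\mathcal S$. Put $\mathcal G=\mathcal S^{1/2}$ and $z=\mathcal Ga$. In the coordinates $(a,b)$,

$$
T=\mathcal H_0^{-1}\mathcal H(I-\eta\mathcal H)^\tau,\qquad\mathcal H=\begin{pmatrix}0&\mathcal G\\\mathcal G&\mathcal Q\end{pmatrix},\qquad\mathcal H_0=\begin{pmatrix}0&\mathcal G\\\mathcal G&0\end{pmatrix}.
$$

Thus $\zeta$ is an eigenvalue of $T$ whenever the symmetric operator $\mathcal D_\zeta=\zeta\mathcal H_0-\mathcal H(I-\eta\mathcal H)^\tau$ is singular. For large $\zeta$, it has exactly $rn$ positive eigenvalues. We show that $\mathcal D_{1+p}$ has more, which forces a singularity at some $\zeta>1+p$.

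The operator $\mathcal H$ is invertible, and $\eta\|\mathcal H\|_2<1$ by (7). An eigenvector $(a,b)$ with eigenvalue $\omega>0$ satisfies $\omega\|b\|^2=\langle b,\mathcal Qb\rangle+\|\mathcal Gb\|^2/\omega$, so $\omega\ge\gamma$. Consequently $\mathcal P=\mathcal H\big(pI-(I-\eta\mathcal H)^\tau\big)$ is positive definite, and

$$
\mathcal D_{1+p}=\mathcal H_0-p\operatorname{diag}(0,\mathcal Q)+\mathcal P .
$$

Let $-\nu$ be the smallest eigenvalue of $\mathcal H$, with unit eigenvector $(a_*,b_*)$. Then $\mathcal Gb_*=-\nu a_*$ and

$$
\nu=2\nu\|b_*\|^2+\langle b_*,\mathcal Qb_*\rangle\le(\bar\gamma+2\nu)\|b_*\|^2 .
$$

Replacing $\mathcal Q$ by $\bar\gamma I$ in $\mathcal H$ shows that $\nu(\nu+\bar\gamma)\ge\|G\|_2^2$. Put $\nu_0=4\log(\bar\gamma h)/h$. Since $\bar\gamma h\ge360$, we have $\nu_0\le\bar\gamma/3$. Our supposition reads $\|G\|_2^2>\frac43\bar\gamma\nu_0$, so $\nu>\nu_0$. Hence $\chi:=(1+\eta\nu)^\tau-1\ge e^{h\nu/2}-1\ge\bar\gamma h$.

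The form $\mathcal D_{1+p}$ is positive on nonzero vectors $(a,0)$. For a vector $(a,b_*)$, let $c$ be its inner product with $(a_*,b_*)$. On this vector the form is at least

$$
2\nu(\|b_*\|^2-c)-p\bar\gamma\|b_*\|^2+\nu\chi c^2\ \ge\ \|b_*\|^2\Big(2\nu-p\bar\gamma-\frac{\bar\gamma+2\nu}\chi\Big).
$$

This is positive, because $p\bar\gamma=6\kappa xe^{-x}/h\le1/h$, $\ (\bar\gamma+2\nu)/\chi\le1/h+\nu/180$, and $\nu>20/h$. So $\mathcal D_{1+p}$ is positive definite on a subspace of dimension $rn+1$, as required.

The derivative of the cycle map at the rest point is invertible, as in Lemma B.4. Lemma B.3 gives a neighborhood and a disc of positive codimension. Countably many such neighborhoods cover all limits that violate the bound. A trajectory converging to such a limit eventually stays in one of them, and so meets its disc. Lemma B.4 completes the proof. ∎

### B.3 Proof of Theorem 4.1

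The left side of (2) decreases from $+\infty$ and the right side increases. At $\nu=1/\eta-\bar q$, the left side tends to at most $1/(1-\eta\bar q)<2$, while the right side exceeds $2$. So $\nu_*$ is well defined.

*Reduced state.* Put $R=W-Y$, $N=R^\top R$ and $Z=A^\top R$, where $W$ is the frozen weight. Then $G=R+AB$, $A^\top G=Z+QB$ and $G^\top G=N+Z^\top B+B^\top Z+B^\top QB$. A step leaves $N$ fixed and gives

$$
\begin{aligned}
&B'=(I-\eta Q)B-\eta Z,\qquad Z'=(I-\eta BB^\top)Z-\eta BN,\\
&Q'=Q-\eta(BG^\top A+A^\top GB^\top)+\eta^2BG^\top GB^\top .
\end{aligned}\tag{12}
$$

An accumulation replaces $(Z,N)$ by $(A^\top G,G^\top G)$. One cycle is therefore a polynomial map $\Psi$ of $(Q,N,B,Z)$.

Since $R_{j-1}=R_j-A_jB_j$, we have, with $Z_j=A_j^\top R_j$,

$$
N_j-N_{j-1}=B_j^\top Z_j+Z_j^\top B_j-B_j^\top Q_jB_j .\tag{13}
$$

By Theorem 3.2, both $B_j$ and $Z_j=A_j^\top G_{j,0}-Q_jB_j$ are square summable. So the reduced state converges to a fixed point $(Q_\infty,N_\infty,0,0)$, and the singular values of $R_j$ converge. Moreover, $\eta\|Q_\infty\|_2+\eta^2\|N_\infty\|_2\le\eta D+\eta^2D^2<\frac12$.

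*Linearization.* At a fixed point $(Q,N,0,0)$, the derivative of $\Psi$ is the identity in $(Q,N)$ and is given by (11) in $(B,Z)$. Let $u$ and $v$ be eigenvectors of $Q$ and $N$ with eigenvalues $\bar q$ and $s$. On the coefficients of $uv^\top$ in $(B,Z)$, the derivative is

$$
T=\begin{pmatrix}1&0\\\bar q&1\end{pmatrix}\begin{pmatrix}1-\eta\bar q&-\eta\\-\eta s&1\end{pmatrix}^{\tau}.
$$

Write $s=\nu(\nu+\bar q)$ with $\nu\ge0$. The step matrix has eigenvalues $1+\eta\nu$ and $1-\eta\bar q-\eta\nu$. These are positive in both parts of the theorem: in (a) their product is $1-\eta\bar q-\eta^2s>0$, and in (b) we have $\nu<\nu_*$. Let $a$ and $c$ be their $\tau$-th powers. Direct computation gives

$$
T_{11}=T_{22}=\frac{\nu a+(\bar q+\nu)c}{\bar q+2\nu}>0,\qquad\det T=ac=(1-\eta\bar q-\eta^2s)^\tau\in(0,1),
$$

$$
1-\operatorname{tr}T+\det T=\frac{\bar q(a-c)}{\bar q+2\nu}-(a-1)(1-c).
$$

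The last expression is positive at $\nu=0$. For $\nu>0$, it has the sign of the left side of (2) minus the right side. Hence $T$ has spectral radius below one if $s<\lambda_*(\bar q)^2$. If $s>\lambda_*(\bar q)^2$, it has one eigenvalue above one and one in $(0,1)$. In that case $(1,0)^\top$ is not an eigenvector, since otherwise $T$ would be triangular with equal diagonal entries.

**Part (a).** Consider a possible limit with $\|N\|_2>\lambda_*(Q)^2$, and choose $u,v$ with $s>\lambda_*(\bar q)^2$. The direction that changes $B$ by $uv^\top$ and fixes $(Q,N,Z)$ lies outside $E^{cs}$. A small compact piece of the disc of Lemma B.3 around the fixed point therefore meets each line in this direction at most once. Shrink $\mathcal U$ so that the disc meets it only within this piece.

The lines $(W,A,B+tuv^\top)$ in the original state space map injectively to such lines. By Fubini's theorem, the preimage of the piece is null. Cover all such limits by countably many of these neighborhoods and apply Lemma B.4.

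**Part (b).** Every block $T$ has spectral radius below one, and the $(B,Z)$ component of $\Psi$ vanishes when $(B,Z)=0$. So in a suitable norm, $(B,Z)$ contracts by a fixed factor per cycle near the rest point. The change of $(W,A)$ in one cycle is $O(\|B\|+\|Z\|)$. A trajectory starting close enough therefore stays near the rest point, and its increments decay geometrically. ∎

### B.4 Proof of Theorem 4.2

Divide $W,Y,q,\lambda$ by $S$, divide $A,B$ by $\sqrt S$, and multiply $\eta$ by $S$. This preserves (1), (3) and Assumption 3.1, so we may take $S=1$. Below, $C$ denotes absolute constants that do not depend on $C_0$, and $C_0$ is chosen large at the end.

The conditions $\varepsilon\le1$ and $\lambda\le1$ imply $q\ge C_0/(\delta\lambda)$. Put $\gamma=q-4/q$. Since $\beta^2=2/q$, Theorem 3.2 gives

$$
\|R_j\|\le1,\qquad\|B\|^2\le2/q,\qquad\gamma I\preceq Q\preceq3qI,\qquad\|G\|\le4 .
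$$

Also $\eta q\le1/144$. By (3), $\gamma h\ge(q/\lambda)^2\log(q/\lambda)\ge q^2$, so $(q^2+qh)e^{-\gamma h}\le Cq^{-2}$. Define

$$
X_j=\begin{pmatrix}q^{1/2}B_j\\q^{3/2}Z_j\end{pmatrix}\in\mathbb R^{2r\times n}.
$$

(i) *One cycle contracts the components below the threshold.* Let $P$ be a spectral projection of $N_j$ with $\|N_jP\|_2\le\theta\le1$. Within cycle $j$, put $b_t=\|BP\|$, $z_t=\|ZP\|$ and $y_t=\|A^\top GP\|$. Since $P$ commutes with $N_j$, (12) gives (8). It also gives

$$
A'^\top G'=(I-\eta Q)A^\top G-\eta BN_j-\eta BB^\top Z+(Q'-Q)B',\qquad\|Q'-Q\|_2\le C\eta .
$$

So (9) holds with $M=C$. Note that $y_\tau=\|Z_{j+1}P\|$.

First take $P=I$. Then $b_t+z_t/\gamma\le Cq^{-1/2}$ and $y_0\le Cq^{1/2}$, so (9) yields $\|Z_{j+1}\|\le Cq^{-3/2}$. Hence

$$
\|X_j\|\le C\qquad(j\ge1).\tag{14}
$$

Next take $\theta=(1-\delta/2)\lambda^2$. By (3),

$$
e^{\theta h/\gamma}=(q/\lambda)^{(2-\delta)q/\gamma}\le C(q/\lambda)^{2-\delta},
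$$

because $q/\gamma\le1+8/q^2$ and $q/\lambda\le q^2$. With $x=\|X_jP\|$, we have $b_0\le q^{-1/2}x$, $z_0\le q^{-3/2}x$ and $y_0\le Cq^{1/2}x$. Lemma B.1 gives $\|X_{j+1}P\|\le C\big((q^2+qh)e^{-\gamma h}+q^{-2}e^{\theta h/\gamma}\big)x$. Therefore

$$
\|X_{j+1}P\|\le\rho\|X_jP\|,\qquad\rho:=C\lambda^{-2}(\lambda/q)^\delta .\tag{15}
$$

Finally, $N_{j+1}-N_j=R_j^\top A_{j+1}B_{j+1}+B_{j+1}^\top Z_{j+1}$, so

$$
\|(R_{j+1}-R_j)P\|+\|(N_{j+1}-N_j)P\|\le C\|X_{j+1}P\| .\tag{16}
$$

(ii) *A spectral gap can be maintained for all time.* The spectral projections change between cycles, and we assume no gap in the data. We construct a gap and move it whenever an eigenvalue falls into or across it.

Since $\|R_0\|\le1$, we have $\ell+1\le5/\lambda^2$. Put

$$
g=\frac{\delta\lambda^2}{2(\ell+1)},\qquad\theta_i=(1-\delta)\lambda^2+ig\quad(0\le i\le\ell+1).
$$

Then $\theta_{\ell+1}=(1-\delta/2)\lambda^2$, and

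$$
(\ell+1)\rho/g\le C\delta^{-1}\lambda^{-8}(\lambda/q)^\delta=C\varepsilon\lambda/C_0 .\tag{17}
$$

Call $i\le\ell$ *free* for a matrix $N$ if $N$ has no eigenvalue in $(\theta_i,\theta_{i+1}]$ and at most $\ell-i$ eigenvalues above this interval. If $N$ has at most $\ell-i$ eigenvalues above $\theta_i$, then some index in $[i,\ell]$ is free, because passing an occupied interval lowers the count by at least one.

By (13) and (14), $N_1\preceq N_0+Cq^{-2}I$. Since $Cq^{-2}\le\delta(1-\delta)\lambda^2$, at most $\ell$ eigenvalues of $N_1$ exceed $\theta_0$. So $N_1$ has a free index.

We divide the times $j\ge1$ into phases. A phase begins at a time $j_0$ with an index $i$ that is free for $N_{j_0}$. It lasts as long as the number of eigenvalues of $N_j$ above $\theta_{i+1}$ keeps its initial value $\ell'\le\ell-i$. During the phase, let $P_j$ be the spectral projection of $N_j$ onto $[0,\theta_{i+1}]$, and let $u_j=\|X_{j+1}P_j\|$. We claim that throughout the phase

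$$
u_j\le2^{-(j-j_0)}u_{j_0},\qquad\|N_jP_j\|_2\le\theta_i+C\sum_{j_0\le l<j}u_l ,\tag{18}
$$

where $C$ is the constant of (16).

The claim is clear at $j_0$, and $u_{j_0}\le C\rho$ by (14) and (15). Suppose (18) holds up to time $j$. By (16) and (17), the quadratic form of $N_{j+1}$ on unit vectors in the range of $P_j$ is at most

$$
\theta_i+C\sum_{j_0\le l\le j}u_l\le\theta_i+g/2 .
$$

By the Courant–Fischer theorem, the $n-\ell'$ smallest eigenvalues of $N_{j+1}$ obey the same bound. There are thus two cases. Either the phase continues, and the second part of (18) holds at $j+1$. Or at most $\ell'-1\le\ell-i-1$ eigenvalues of $N_{j+1}$ exceed $\theta_{i+1}$, and we begin a new phase at $j+1$ with a free index greater than $i$.

In both cases, the eigenvalues of $N_{j+1}$ on the range of $I-P_{j+1}$ exceed $\theta_{i+1}$. Lemma B.2 and (16) give

$$
\|(I-P_{j+1})P_j\|\le Cu_j/g .\tag{19}
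$$

If the phase continues, the two projections have equal rank, so $\|(I-P_j)P_{j+1}\|=\|(I-P_{j+1})P_j\|$. Then (14), (15) and (17) give

$$
u_{j+1}\le\rho\|X_{j+1}P_{j+1}\|\le\rho(u_j+Cu_j/g)\le u_j/2 .
$$

This proves (18). The index increases with each new phase, so there are at most $\ell+1$ phases. Therefore

$$
\sum_{j\ge1}u_j\le C(\ell+1)\rho .\tag{20}
$$

(iii) *Proof of (a).* Let $\Pi_j=P_jP_{j-1}\cdots P_1$, so that $P_j\Pi_j=\Pi_j$ and $\|\Pi_j\|_2\le1$. By (19), $\|\Pi_{j+1}-\Pi_j\|\le Cu_j/g$. By (16),

$$
\|R_{j+1}\Pi_{j+1}-R_j\Pi_j\|\le\|\Pi_{j+1}-\Pi_j\|+\|(R_{j+1}-R_j)P_j\|\le Cu_j/g .
$$

We have $(W_j-W_1)P_1=R_j(\Pi_1-\Pi_j)+(R_j\Pi_j-R_1\Pi_1)$. By (20) and (17), its norm is at most $\varepsilon\lambda$ when $C_0$ is large.

Take $P=P_1$. It has rank at least $n-\ell$, and its range contains the eigenvectors of $N_1$ with eigenvalues at most $\theta_0$. The matrix $A_1B_1+(W_j-W_1)(I-P)$ has rank at most $r+\ell$ and lies within $\varepsilon\lambda$ of $W_j-W_0$.

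(iv) *Proof of (b).* Let $\bar q$ be the smallest eigenvalue of $Q_\infty$, so $|\bar q-q|\le4/q$. By Theorem 4.1(a), it suffices to show that $\lambda_*(\bar q)\le\lambda$.

Let $\nu>0$ solve $\nu(\nu+\bar q)=\lambda^2$. Then $\nu=(\lambda^2/q)(1+O(q^{-2}))$ and $\eta\nu=O(q^{-2})$. By (3),

$$
(1+\eta\nu)^\tau=(q/\lambda)^2\big(1+O(q^{-2}\log q)\big).
$$

The first term on the left of (2) is therefore at most $1.1\lambda^2/q^2$. The second is at most $1/(\gamma h)\le0.1\lambda^2/q^2$. The right side is at least $1.9\lambda^2/q^2$. Hence $\nu>\nu_*$, and $\lambda>\lambda_*(\bar q)$. ∎

### B.5 Proof of Corollary 4.3

A standard Gaussian $m\times n$ matrix has spectral norm above $\sqrt m+\sqrt n+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). So $\|Y-W^\natural\|_2\le\xi\le\lambda/2$ outside an event of the stated probability. Weyl's inequality then gives $\ell\le r_0$.

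The residuals depend only on $(W_0-Y,A_0,B_0)$, which has a density. Theorem 4.2(b) therefore applies almost surely. By Theorem 4.2(a), $W_j-W^\natural=\Lambda_j+E_j$ with $\operatorname{rank}\Lambda_j\le2r_0+r$ and $\|E_j\|\le\lambda$. It follows that $\limsup_j\|\Lambda_j\|_2\le\lambda+\xi+\lambda\le\frac52\lambda$. Hence

$$
\limsup_j\|W_j-W^\natural\|\le\big(\tfrac52\sqrt{2r_0+r}+1\big)\lambda ,
$$

and $\lambda\le3\xi$ completes the proof. ∎

### B.6 Discussion on the Main Theorems

The almost-everywhere statements, and hence Corollary 4.3, perturb $B_0$ by an arbitrarily small amount. We have not proved them for $B_0$ exactly zero. Theorems 3.2, 3.3(a) and 4.2(a) do cover that case.

Theorem 4.2 is specific to the squared loss. For fixed $\delta$, it requires $q/\lambda$ to be a large power of $S/\lambda$, which we have not optimized, and it does not bound the number of cycles needed to reach the threshold. Theorems 3.3 and 4.1 do not require $q$ to be large relative to the data.

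All results concern the recursion (1). Persistent gradient noise, or several local steps on heterogeneous clients, can move the iterates along the set of rest points. How long the thresholding effect lasts in those settings remains open.
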